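# SHORT PROOFS FOR THE PENALTY METHOD IN ENVELOPE CONSTRAINED FILTER DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An envelope constrained (EC) filter can be designed by minimizing a penalized cost with two parameters. Vo, Cantoni and Teo stated two guarantees for this method. If a strictly feasible filter exists, explicit parameter values make the minimizer feasible and nearly optimal. If the penalty is smooth enough, Newton's method with line search converges to the minimizer quadratically from any starting point. In this paper, each guarantee is derived from one inequality. The first is proved with half the original error bound. The second is proved for convex penalties with Lipschitz second derivative, with no upper bound on the Hessian. Convexity is tacit in the original statement, and an example shows that it cannot be omitted.

## 1. INTRODUCTION

An EC filter has the least noise gain among all filters whose response to a known signal fits a prescribed mask. In [1], its design is treated as a quadratic program. In [2], the constraints are replaced by a penalty, and the resulting method rests on an approximation theorem [2, Theorem 3.2] and a convergence theorem [2, Theorem 4.2]. The proofs are deferred to the report [3]; see also the monograph [4].

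In [5], an approximation theorem of the same kind is obtained for general convex costs, with one particular penalty and different parameter thresholds. That proof passes through Hoffman's error bound, projections onto a tightened feasible set, and bounds on level sets and subgradients.

The usual route to the convergence theorem joins three results [6, Chapter 3]. Zoutendijk's theorem and a bound on the condition number of the Hessian give global convergence. A theorem of Dennis and Moré [7] shows that unit steps are eventually accepted. The local theory of Newton's method then gives the rate. In [8, Section 9.5.3], a direct analysis is given for backtracking. However, it still needs two separate estimates, one from an upper bound on the Hessian and one from its Lipschitz constant.

In this note, both theorems are proved from elementary calculus, and no result of the cited works is invoked. The approximation theorem comes from two substitutions in inequality (2). The convergence theorem comes from three substitutions in inequality (6). The saving there is that the estimate normally reserved for the final iterations also forces global convergence. The angle condition, the condition number and the upper Hessian bound all disappear, and no compactness argument takes their place.

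The ingredients are not new. Comparison with an unpenalized point belongs to the constraint transcription technique [9], and mixing with a strictly feasible point is a classical device [10]. Summing the decreases of the cost is the idea behind Zoutendijk's theorem, and the test of the unit step follows [7], [8]. I have not seen the proofs in [3], [4], so the comparisons above are with [5]–[8]. In particular, the original proof of the approximation theorem may be close to the one in Section 3.

## 2. THE EC FILTERING PROBLEM

A filter $u\in R^n$ maps an input $s\in R^m$ to the output $Su\in R^N$, where $N=m+n-1$ and $S$ is the matrix of convolution with $s$. The mask condition $\varepsilon^-\le Su\le\varepsilon^+$ is written as $Au\le b$, with $A=[S^T,-S^T]^T$ and $b=[\varepsilon^{+T},-\varepsilon^{-T}]^T$. Vector inequalities are componentwise. With $a_1^T,\dots,a_{2N}^T$ the rows of $A$, put $\phi_j(u)=a_j^Tu-b_j$. Problem (P) is

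$$\min\|u\|^2\quad\text{over}\quad \mathcal U=\{u:\phi_j(u)\le0\text{ for all }j\}.$$

Whenever the closed convex set $\mathcal U$ is non-empty, (P) has a unique solution $u^*$.

## 3. THE APPROXIMATE PROBLEM

Fix $\upsilon,\gamma>0$. A *penalty allocator* is a continuous function $g$ that vanishes on $(-\infty,-\upsilon]$ and increases strictly thereafter. Thus $g\ge0$ and $g(0)>0$. Problem $(P_{\upsilon,\gamma})$ is to minimize

$$f(u)=\|u\|^2+\gamma\sum_{j=1}^{2N}g(\phi_j(u))$$

over $R^n$. A global minimizer exists, since $f$ is continuous and $f(u)\ge\|u\|^2$. The penalty vanishes exactly on

$$\mathcal U_\upsilon=\{u:\phi_j(u)\le-\upsilon\text{ for all }j\}.$$

**Theorem 3.1.** *Suppose that $\gamma>\|u_\upsilon\|^2/g(0)$ for some $u_\upsilon\in\mathcal U_\upsilon$. Then every global minimizer $u^\circ$ of $f$ satisfies $Au^\circ<b$. Further, let $\bar u$ have margin $\delta=\min_j(b-A\bar u)_j>0$. If $\upsilon\le\delta$, then*

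$$0\le\|u^\circ\|^2-\|u^*\|^2\le\frac{\upsilon}{\delta}\left(\|\bar u\|^2-\|u^*\|^2\right).\tag{1}$$

*In particular, if $0<\varepsilon\le2\|\bar u\|^2$ and $\upsilon\le\varepsilon\delta/(2\|\bar u\|^2)$, then $0\le\|u^\circ\|^2-\|u^*\|^2\le\varepsilon/2$.*

*Proof.* For every $w\in\mathcal U_\upsilon$ and every $j$,

$$\|u^\circ\|^2+\gamma g(\phi_j(u^\circ))\le f(u^\circ)\le f(w)=\|w\|^2.\tag{2}$$

Taking $w=u_\upsilon$ gives $g(\phi_j(u^\circ))<g(0)$, so $\phi_j(u^\circ)<0$. Hence $u^\circ\in\mathcal U$ and $\|u^\circ\|\ge\|u^*\|$.

Next take $w=(1-\theta)u^*+\theta\bar u$ with $\theta=\upsilon/\delta\le1$. This is allowed because $\phi_j(w)\le-\theta\delta=-\upsilon$. It gives

$$\|u^\circ\|^2\le\|w\|^2\le(1-\theta)\|u^*\|^2+\theta\|\bar u\|^2,$$

which is (1). The hypotheses of the last assertion say that $\theta\le\varepsilon/(2\|\bar u\|^2)\le1$, so it follows from (1). ∎

This contains [2, Theorem 3.2], with $\varepsilon/2$ in place of $\varepsilon$ and without the further restriction $\upsilon\le\hat\upsilon$ made there. The allocator need not be convex or differentiable.

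The bound (1) also controls the filter coefficients. Optimality of $u^*$ on the convex set $\mathcal U$ gives $u^{*T}(u^\circ-u^*)\ge0$, which is the same as $\|u^\circ-u^*\|^2\le\|u^\circ\|^2-\|u^*\|^2$.

## 4. ITERATIVE ALGORITHMS

The Newton–Raphson (NR) iteration for $(P_{\upsilon,\gamma})$ is

$$u_{k+1}=u_k+t_kd_k,\qquad H_kd_k=-\nabla f(u_k),\qquad H_k=\nabla^2f(u_k),$$

and it stops if $d_k=0$. Fix $\alpha\in(0,\frac12)$ and $\beta\in(\alpha,1)$. A step $t>0$ is *admissible* if it meets the Goldstein and Wolfe–Powell conditions

$$f(u_k+td_k)-f(u_k)<\alpha t\,\nabla f(u_k)^Td_k,\tag{3}$$

$$\nabla f(u_k+td_k)^Td_k\ge\beta\,\nabla f(u_k)^Td_k.\tag{4}$$

The line search of [2] tries $t=1$ first and returns the first admissible step it meets. Nothing else about it is needed for the theorem.

**Theorem 4.1.** *Suppose that $g$ is convex and twice continuously differentiable, with $|g''(x)-g''(y)|\le L|x-y|$ for all $x,y$. Then $f$ has a unique minimizer $u^\circ$. Let each $t_k$ be admissible, with $t_k=1$ whenever $1$ is admissible. Then, from any $u_0$, the NR iteration either stops at $u^\circ$, or converges to $u^\circ$ and satisfies, for all large $k$,*

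$$\|u_{k+1}-u^\circ\|\le c\,\|u_k-u^\circ\|^2,\qquad c=\frac{\gamma L}{4}\sum_{j=1}^{2N}\|a_j\|^3.$$

*Proof.* The Hessian

$$\nabla^2f(u)=2I+\gamma\sum_j g''(\phi_j(u))\,a_ja_j^T$$

is at least $2I$ and has Lipschitz constant $4c$. If $u^\circ$ is a minimizer, the lower bound gives $\nabla f(u)^T(u-u^\circ)\ge2\|u-u^\circ\|^2$, and hence

$$2\|u-u^\circ\|\le\|\nabla f(u)\|.\tag{5}$$

So $u^\circ$ is the only stationary point, and it may be assumed that $d_k\ne0$ for all $k$. The Lipschitz bound gives, for every $z\in R^n$,

$$\|\nabla f(u_k+z)-H_k(z-d_k)\|=\left\|\int_0^1\left(\nabla^2f(u_k+rz)-H_k\right)z\,dr\right\|\le2c\|z\|^2.\tag{6}$$

Put $q_k=-\nabla f(u_k)^Td_k=d_k^TH_kd_k\ge2\|d_k\|^2$, and let $p_k(t)=\nabla f(u_k+td_k)^Td_k/q_k$. Conditions (3) and (4) then read $\int_0^tp_k<-\alpha t$ and $p_k(t)\ge-\beta$. Setting $z=td_k$ in (6) and taking the inner product with $d_k/q_k$ gives

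$$|p_k(t)-(t-1)|\le c\,t^2\|d_k\|.\tag{7}$$

*(i) The directions tend to zero.* By (3), step $k$ lowers $f$ by at least $2\alpha t_k\|d_k\|^2$. Since $f\ge0$, it follows that $t_k\|d_k\|^2\to0$. By (4) and (7),

$$0<1-\beta\le t_k+c\,t_k^2\|d_k\|.$$

If $\|d_k\|$ were bounded away from zero along a subsequence, then $t_k$ and $t_k\|d_k\|$ would both tend to zero along it, contradicting this inequality. Hence $d_k\to0$.

*(ii) The steps are eventually unit steps.* By (7) and (i), $\int_0^1p_k\to-\frac12<-\alpha$ and $p_k(1)\to0>-\beta$. Hence $t_k=1$ for all large $k$.

*(iii) Convergence and rate.* For such $k$, inequality (5) and the choice $z=d_k$ in (6) give

$$2\|u_{k+1}-u^\circ\|\le\|\nabla f(u_{k+1})\|\le2c\|d_k\|^2\to0.$$

The choice $z=u^\circ-u_k$ gives

$$2\|u_{k+1}-u^\circ\|\le\|H_k(u^\circ-u_{k+1})\|\le2c\|u_k-u^\circ\|^2.\qquad∎$$

This is [2, Theorem 4.2] without its hypothesis that $g''$ is bounded. Convexity of $g$ is not listed among the assumptions of [2]. However, the strict convexity of $f$ asserted in [2, Theorem 3.1] relies on it, and all three allocators used there are convex. Section 5 shows that the convergence theorem is false if convexity is omitted.

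Theorem 4.1, like the original, takes the steps as given. For completeness, the standard argument that the search returns a step (compare [11]) is included.

The search keeps a bracket $[l,r]$, initially $l=0$ and $r=\infty$. A trial step that violates (3) becomes $r$, and one that violates only (4) becomes $l$. The choice of the next trial is left open in [2]. Call the search *safeguarded* if the trial grows by at least a fixed factor above one while $r=\infty$, and each later failure shrinks the bracket by at least a fixed factor. Doubling followed by bisection is an example.

**Lemma 4.2.** *If $g$ is as in Theorem 4.1 and $d_k\ne0$, a safeguarded search ends after finitely many trials.*

*Proof.* Suppose it does not. Condition (3) is $F(t)<0$, where $F(t)=\int_0^t(p_k+\alpha)\ge\alpha t-f(u_k)/q_k$. So $r$ becomes finite, and the brackets shrink to a point $\tau$. Every finite bracket satisfies $F(l)\le0\le F(r)$ and $p_k(l)<-\beta$, including when $l=0$. By the mean value theorem it also contains a point where $p_k\ge-\alpha$. Continuity gives $-\alpha\le p_k(\tau)\le-\beta$, contrary to $\alpha<\beta$. ∎

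## 5. NUMERICAL EXAMPLES

Consider first the pulse compression example of [2], where $\delta=0.0667$, $\|\bar u\|^2=0.6386$ and $\upsilon=2\times10^{-5}$. Table 1 of [2] implies $\|u^*\|^2\approx0.3675$. The right side of (1) is then about $8.1\times10^{-5}$. The tolerance guaranteed in [2] is $4\times10^{-4}$, and the deviation observed there is $4.8\times10^{-5}$.

The second example concerns convexity. Take $n=m=1$, $s=1$, the mask $9\le u\le11$, $\upsilon=1$, $\gamma=201$, and

$$g(x)=\frac{y^3}{1+y^3},\qquad y=\max\{0,x+1\}.$$

This is a penalty allocator, with

$$g'(x)=\frac{3y^2}{(1+y^3)^2},\qquad g''(x)=\frac{6y-12y^4}{(1+y^3)^3},$$

so $g''$ is bounded and Lipschitz. Also $\mathcal U_\upsilon=\{10\}$ and $g(0)=\frac12$, so $\gamma$ meets the condition of Theorem 3.1.

For $0\le u\le1$ one has $f(u)=u^2+g(9-u)$ with $y\ge9$, so that $f(u)=u^2+\gamma g$ is to be read with the weight $\gamma=201$ on the penalty, that is,

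$$f(u)=u^2+201\,g(9-u),\qquad 0<g'(9-u)\le3/9^4,\qquad |g''(9-u)|\le12/9^5.$$

Hence $f'(0)<0<f'(1)$ and $f''>0$ on $[0,1]$. Thus $f$ has a nondegenerate local minimizer in $(0,1)$. Its cost exceeds $\gamma/2>100=f(10)$, so it does not solve $(P_{\upsilon,\gamma})$. The NR iteration started there never leaves it.

## 6. CONCLUSIONS

Feasibility and near optimality of the penalized filter follow by comparing it with two filters that carry no penalty. For a convex allocator with Lipschitz second derivative, one Taylor estimate accounts for global convergence, acceptance of the unit step and the quadratic rate. The proofs halve the error bound of [2] and remove its bound on $g''$. They also show that convexity of the allocator matters for the iteration but not for the approximation.
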